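# Leverage Scores and the Width of Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under weight decay, the optimal training objective of a ReLU network depends on its width. On $n$ training points this dependence stops at $n(n+1)$ neurons per layer, and a two-layer example needs $n^2/4$ neurons [Jacot, Golikov, Hongler and Gabriel 22]. How much is lost at smaller widths has remained open.

We settle this question for every fixed depth. Our tools are the vector-valued leverage scores and the neuron reweighting of [Lee, Shen, Song, Wang and Yu 20].

- For every depth, dataset and nonnegative loss, width $m\ge n$ attains the infinite-width optimum up to a factor $m/(m-n+1)$.
- At every fixed depth, the worst-case relative excess is $\Theta(n/m)$ for $2n\le m\le c_0n^2$, where $c_0>0$ is an absolute constant.
- Energy barriers at width $m$ are within a factor $1+O(n/m)$ of their infinite-width values.

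## 1 Introduction

Weight decay is the standard regularizer for neural networks. For inputs $X\in\mathbb R^{n\times d}$, a nonnegative loss $\mathcal L$ and a parameter $\lambda>0$, training minimizes
$$J(\theta)=\mathcal L(f_\theta(X))+\lambda\|\theta\|^2. \tag{1}$$
Let $\mathrm{OPT}_m$ be the optimal value over ReLU networks of depth $L$ with $m$ neurons per hidden layer. Extra neurons can lower the norm even after the data have been fitted, so $\mathrm{OPT}_m$ may keep decreasing well past the interpolation threshold. Much of the theory of feature learning describes the limit $\mathrm{OPT}_\infty$. To apply that theory, one needs to know at which width the limit is accurate.

Jacot, Golikov, Hongler and Gabriel [JGHG22] proved that $\mathrm{OPT}_m=\mathrm{OPT}_\infty$ once $m\ge n(n+1)$. They also gave a two-layer example that requires $n^2/4$ neurons. In their experiments, however, far fewer neurons were enough. This leaves the following problem.

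*How large can $\mathrm{OPT}_m/\mathrm{OPT}_\infty$ be between linear and quadratic width? Does linear width always come close to the optimum?*

To our knowledge, no multiplicative guarantee was known for deep networks at any width $o(n^2)$, even with a scalar output.

Our starting point is the work of Lee, Shen, Song, Wang and Yu [LSS+20]. They view a neuron as a vector-valued feature, measure its importance by a trace leverage score, and place the sampling weights inside the network. They do this at initialization, in order to approximate the neural tangent kernel. We apply the idea to the *learned* kernels of a trained network. By homogeneity, a sampling weight can be absorbed into the incoming weights of a neuron, and the outgoing weights can then be refitted. The leverage scores control how much the refit adds to the regularizer.

Our contributions are the following.

- Width $\lceil n+n/\epsilon\rceil$ gives a $(1+\epsilon)$-approximation of $\mathrm{OPT}_\infty$, with no dependence on the depth, the dimensions or the separation of the data. For two layers and a smooth loss, $n$ can be replaced by a constant times the statistical dimension of the learned kernel.
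- The rate $n/m$ is optimal at every fixed depth. For two layers we also find the dependence on the number of outputs, and the leading constant up to a factor $2$.
- A similar approximation holds for the barrier between any two networks.

## 2 Related work

**Width of regularized networks.** Carathéodory's theorem gives optimal two-layer networks with $O(nk)$ neurons, where $k$ is the number of outputs [RSSZ07, SPLN24]. Further exact sparsity results for two layers appear in [dDB20, DBC26]. A hidden layer of a deep network can have $n$ linearly independent outputs, which leads to the quadratic bounds of [JGHG22, SPLN24]. Maurey's sampling argument [Bar93] and spectral pruning [SAM+20] give narrower networks, but they change the predictions by an additive error that depends on the weights.

**Leverage scores and experimental design.** Ridge leverage sampling gives spectral approximations of kernel matrices [AKM+17, LSS+20]. Spectral approximation uses order $\epsilon^{-2}$ features per dimension [BSS12], which is too many for our rate. We instead control one trace of the inverse kernel, as in A-optimal design. We use the backward deletion method of Avron and Boutsidis [AB13]; see also [DW18]. For scalar features, the factor in Theorem 3.2 is the known rounding factor for A-optimal design with repetitions [NST19]. Regularized designs with scalar features are studied in [DLM20].

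**Loss landscapes.** Without regularization, linear width gives connected sublevel sets under suitable assumptions [Ngu19]. With regularization, Freeman and Bruna [FB17] bound two-layer barriers at a rate that degrades with the input dimension. The exact two-layer results of [HV17, KMP25] apply at width of order $nk$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The symbol $|A|$ denotes the entrywise absolute value. The all-ones vector is $\mathbf 1$, and $\sigma(t)=t_+=\max\{t,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless the depth is said to be fixed.

## 3 Main results

Section 3.1 gives two selection theorems for vector-valued features. Section 3.2 gives our results on networks.

### 3.1 Feature selection with leverage scores

Fix features $\Phi_1,\dots,\Phi_M\in\mathbb R^{n\times p}$, not all zero, and costs $c_1,\dots,c_M>0$. For weights $\xi\in\mathbb R_{\ge0}^M$, let
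$$K(\xi)=\sum_r\xi_r\Phi_r\Phi_r^\top,\qquad c(\xi)=\sum_r\xi_rc_r,\qquad K=K(\mathbf 1).$$

**Definition 3.1 (Generalized leverage scores, [LSS+20]).** For $\mu>0$, the leverage score of feature $r$ and the statistical dimension are
$$\tau_r=\operatorname{tr}[\Phi_r^\top(K+\mu I)^{-1}\Phi_r],\qquad s_\mu(K)=\operatorname{tr}[(K+\mu I)^{-1}K]=\sum_r\tau_r.$$

**Theorem 3.2 (Selection with an exact refit).** *Let $T=\sum_r\Phi_rV_r$ and $m\ge\rho=\operatorname{rank}K$. There are weights $\xi$ with at most $m$ nonzero entries, and matrices $\widetilde V_r$ that vanish when $\xi_r=0$, such that*
$$c(\xi)=c(\mathbf 1),\qquad T=\sum_r\sqrt{\xi_r}\,\Phi_r\widetilde V_r,\qquad \sum_r\|\widetilde V_r\|_F^2\le\frac{m}{m-\rho+1}\sum_r\|V_r\|_F^2.$$

**Theorem 3.3 (Selection with a ridge refit).** *Let $T$ be any matrix with $n$ rows, let $\mu>0$, and put $F(\xi)=\operatorname{tr}[T^\top(K(\xi)+\mu I)^{-1}T]$. Let $s=s_\mu(K)$ and $m\ge\max\{2,8s\}$. There are weights $\xi$ with at most $m$ nonzero entries such that*
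$$F(\xi)+c(\xi)\le(1+28s/m)\,(F(\mathbf 1)+c(\mathbf 1)).$$

### 3.2 Application to networks with weight decay

**Definition 3.4 (Network and representation cost).** A network of depth $L\ge2$ has layers $\theta_\ell=(W_\ell,b_\ell)$ and computes
$$h_0(x)=x,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\quad(\ell<L),\qquad f_\theta=W_Lh_{L-1}+b_L\in\mathbb R^k.$$
Put $\|\theta_\ell\|^2=\|W_\ell\|_F^2+\|b_\ell\|^2$ and $\|\theta\|^2=\sum_\ell\|\theta_\ell\|^2$. Let $Z_\ell$ be the matrix with rows $h_\ell(x_i)^\top$. For labels $Y\in\mathbb R^{n\times k}$, let $R_m$ be the least value of $\|\theta\|^2$ over width-$m$ networks with $f_\theta(X)=Y$. The subscript $\infty$ denotes the infimum over all widths.

Every result below also holds for networks without biases.

#### 3.2.1 Width I, upper bounds

**Theorem 3.5 (Linear width suffices).** *Let $\theta$ be a network of any width, and suppose that $Z_1,\dots,Z_{L-1}$ have rank at most $\rho$, where $1\le\rho\le m$. There is a width-$m$ network $\widetilde\theta$ with $f_{\widetilde\theta}(X)=f_\theta(X)$ and*
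$$\|\widetilde\theta_\ell\|^2\le\Big(\frac{m}{m-\rho+1}\Big)^{1-1/L}\|\theta_\ell\|^2\qquad\text{for every }\ell.$$
*In particular, for every nonnegative loss and every $m\ge n$,*
$$\mathrm{OPT}_m\le\Big(\frac{m}{m-n+1}\Big)^{1-1/L}\mathrm{OPT}_\infty,$$
*and the same inequality holds for $R_m$ and $R_\infty$.*

For two layers, the number of samples can be replaced by a statistical dimension. The relevant ridge is set by the weight decay itself.

**Theorem 3.6 (Width in terms of the statistical dimension).** *Let $L=2$, and let $\mathcal L\ge0$ have a $2\nu$-Lipschitz gradient. For any network $\theta$, put $s=s_{\lambda/\nu}(Z_1Z_1^\top)$. If $m\ge\max\{2,8s\}$, then*
$$\mathrm{OPT}_m\le(1+28s/m)\,J(\theta).$$

This covers the cross-entropy loss, and the squared loss with $\nu=1$.

#### 3.2.2 Width II, lower bounds

**Theorem 3.7 (The rate is optimal at every depth).** *There is an absolute constant $c_0>0$ with the following property. For every $L\ge2$ and $n\ge1/c_0$, there is a dataset of $n$ points with $d,k\le n$ and $0<R_\infty<\infty$ such that*
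$$R_m\ge\Big(1+\frac{c_0n}{Lm}\Big)R_\infty\qquad\text{for all }n\le m\le c_0n^2.$$

**Theorem 3.8 (Two layers and any number of outputs).** *Let $L=2$, $n\ge8$ and $k\ge4$. Put $Q=\lfloor n/2\rfloor-2$ and $q=\min\{Q,\lfloor k/2\rfloor\}$. There is a dataset of $n$ points in $\mathbb R^3$, with labels in $\mathbb R^k$, such that for every $m$,*
$$\frac{R_m}{R_\infty}\ge\sqrt{1+\frac{Q}{m+4Q}}-\frac3q.$$

Thus, for two layers and $n\ll m\ll n\min\{n,k\}$, the worst-case value of $R_m/R_\infty-1$ lies between $(\frac14-o(1))\frac nm$ and $(\frac12+o(1))\frac nm$. The range cannot be extended by more than a constant factor, since Carathéodory's theorem gives $R_m=R_\infty$ for $m>n\min\{n,k\}$.

**Remark 3.9.** Both lower bounds transfer to (1) with the squared loss as $\lambda\to0$. Indeed, $\mathrm{OPT}_\infty\le\lambda R_\infty$. For $m\ge n$, the width-$m$ minimizers stay bounded and their limit points interpolate, so $\mathrm{OPT}_m/\lambda\to R_m$. Since $s\le n$, the rate in Theorem 3.6 is also optimal.

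#### 3.2.3 Energy barriers

For width-$m$ networks $\theta$ and $\theta'$, let $B_m(\theta,\theta')$ be the infimum of $\max J$ over continuous paths of width-$m$ networks joining them. Padding with zero neurons defines $B_M$ for $M\ge m$. Let $B_\infty=\inf_MB_M$.

**Theorem 3.10 (Barriers at linear width).** *Let $\mathcal L\ge0$ be continuous, and let $h=\lfloor m/2\rfloor\ge n$. At every depth,*
$$B_m(\theta,\theta')\le\frac{h}{h-n+1}\,B_\infty(\theta,\theta').$$
*If $L=2$ and $\mathcal L$ is convex, then $B_\infty(\theta,\theta')=\max\{J(\theta),J(\theta')\}$.*

## 4 Overview of techniques

**Pruning with leverage scores.** Multiply the incoming weights of neuron $r$ by $\sqrt{\xi_r}$. The incoming squared norm becomes $c(\xi)$. The cheapest outgoing weights that reproduce the input $T$ of the next layer have squared norm $\operatorname{tr}[T^\top K(\xi)^{-1}T]$.

We start from a very large importance sample and delete one element at a time. When $j$ elements remain, their average leverage score is at most $n/j$. A well-chosen deletion, followed by reweighting, therefore costs a factor $1+O(n/j^2)$. The product over $j>m$ is $1+O(n/m)$. The next layer sees exactly the same input, so the losses do not compound with depth.

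**Lower bounds.** The optimum of a deep network is usually hard to certify. We use pairs of inputs that differ in one fixed direction. Along these pairs, the increments of any neuron lie in an interval whose length is bounded by the norms of the layers. This reduces every depth to one decomposition problem over a cube.

We then build a subspace that comes close to a vertex of the cube only near $q^2$ prescribed vertices and their negatives. These vertices correspond to the edges of a complete bipartite graph. A nearly optimal narrow network would approximate that graph with $m$ edges. An argument of Alon–Boppana type, in the spirit of [ST18], shows that this costs $\Omega(q/m)$.

**Barriers.** We prune a whole path, one layer at a time. Two prunings of the same layer fit side by side, so one can be faded into the other. A compactness argument then removes the need to choose the prunings continuously.

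## 5 Conclusion

At every fixed depth, the worst-case price of width $m$ under weight decay is $\Theta(n/m)$ between linear and quadratic width. Exact optimality can require quadratic width, while any fixed relative accuracy requires only linear width.

Three questions are not settled here. Our upper and lower bounds differ by a factor of order $L$. The lower bound for deep networks uses order $n$ outputs, so the rate for deep scalar-output networks may be better. Finally, our results concern the objective, and they do not show that gradient descent finds the narrow networks.

**Roadmap.** Appendix A collects standard tools. Appendix B proves the selection theorems, and Appendix C applies them to networks. Appendices D and E prove the lower bounds. Appendix F treats barriers, and Appendix G treats other architectures.

# Appendix

## A Preliminaries

### A.1 Matrix tools

**Lemma A.1 (Deleting a feature).** *Let $P\succ0$ and $A\succeq0$.*

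1. *If $P-A\succ0$, then $(P-A)^{-1}\succeq P^{-1}+P^{-1}AP^{-1}$.*
2. *If $t=\operatorname{tr}[P^{-1}A]<1$, then $P-A\succ0$ and $(P-A)^{-1}\preceq P^{-1}+(1-t)^{-1}P^{-1}AP^{-1}$.*

*Proof.* Consider an eigenvalue $x$ of $P^{-1/2}AP^{-1/2}$. In part 1 we have $x\in[0,1)$, so $(1-x)^{-1}\ge1+x$. In part 2 we have $x\in[0,t]$, so $(1-x)^{-1}\le1+x/(1-t)$. ∎

**Lemma A.2 (Comparing statistical dimensions).** *For $K,K'\succeq0$, we have $s_\mu(K')\le s_\mu(K)+\operatorname{tr}[(K+\mu I)^{-1}K']$.*

*Proof.* We have
$$s_\mu(K')\le s_\mu(K+K')\le\operatorname{tr}[(K+\mu I)^{-1}(K+K')],$$
where the first step uses monotonicity of eigenvalues, and the second uses $(K+K'+\mu I)^{-1}\preceq(K+\mu I)^{-1}$. ∎

We also use two least-squares identities:
$$\min_V\ \mu^{-1}\|ZV-T\|_F^2+\|V\|_F^2=\operatorname{tr}[T^\top(ZZ^\top+\mu I)^{-1}T], \tag{2}$$
$$\min_{V:\,ZV=T}\|V\|_F^2=\operatorname{tr}[T^\top(ZZ^\top)^{-1}T]\qquad\text{if }ZZ^\top\succ0. \tag{3}$$

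### A.2 Probability tools

The first lemma combines hypercontractivity [OD14, Theorem 10.21] with the Paley–Zygmund inequality.

**Lemma A.3 (Small-ball bound).** *Let $\varepsilon\in\{\pm1\}^q$ have independent coordinates of mean $1/2$. There is an absolute constant $p_0>0$ such that every polynomial $g$ of degree at most two satisfies $\Pr[g(\varepsilon)^2\ge\frac14\mathbb E\,g(\varepsilon)^2]\ge p_0$.*

**Lemma A.4 (Uniform convergence, [Ver18, Theorem 8.3.23]).** *For a class of events of VC dimension $v\geq1$ and $N$ i.i.d. samples, the expected maximum difference between empirical frequency and probability is $O(\sqrt{v/N})$.*

## B Feature selection with leverage scores

Section B.1 sets up the importance samples. Sections B.2 and B.3 prove Theorems 3.2 and 3.3.

### B.1 Definitions

Fix a distribution $\pi$ on $[M]$ with positive entries, and put $A_r=\Phi_r\Phi_r^\top/\pi_r$. For a multiset $S$ of size $j$, let $\xi_r^S$ be the multiplicity of $r$ divided by $j\pi_r$. This is the reweighting of [LSS+20]. Writing $S$ in place of $\xi^S$, we have
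$$K(S)=\frac1j\sum_{r\in S}A_r,\qquad c(S)=\frac1j\sum_{r\in S}\frac{c_r}{\pi_r}.$$
Sums over $S$ count multiplicity, and $S-r$ denotes the removal of one copy of $r$.

There are multisets of size tending to infinity with $\xi^S\to\mathbf 1$. Both proofs start from these multisets and delete elements until $m$ remain. Since there are only finitely many multisets of size $m$, one of them satisfies the limiting bound.

### B.2 Exact refit

*Proof of Theorem 3.2.* Restrict to the range of $K$, which contains the columns of $T$ and of every $\Phi_r$. Then $K$ is invertible and has size $\rho$. Take $\pi_r=c_r/c(\mathbf 1)$, so that $c(S)=c(\mathbf 1)$ for every $S$.

Suppose that $|S|=j>m$ and $P=K(S)\succ0$. Define
$$F(S)=\operatorname{tr}[T^\top P^{-1}T],\qquad t_r=\tfrac1j\operatorname{tr}[P^{-1}A_r],\qquad g_r=\tfrac1j\operatorname{tr}[T^\top P^{-1}A_rP^{-1}T].$$
The $t_r$ are the leverage scores of the current sample. We have $\sum_{r\in S}t_r=\rho$ and $\sum_{r\in S}g_r=F(S)$. Hence $\sum_{r\in S}(1-t_r)_+\ge j-\rho$, and some $r$ satisfies $t_r<1$ and $g_r/(1-t_r)\le F(S)/(j-\rho)$.

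For this $r$, the matrix $K(S-r)=\frac j{j-1}(P-A_r/j)$ is positive definite, and
$$F(S-r)\le\frac{j-1}j\Big(F(S)+\frac{g_r}{1-t_r}\Big)\le\frac{j-1}{j}\cdot\frac{j-\rho+1}{j-\rho}\,F(S),$$
where the first step is Lemma A.1, and the second uses the choice of $r$.

So the quantity $F(S)(|S|-\rho+1)/|S|$ does not increase. By Section B.1, some $S$ of size $m$ has $K(S)\succ0$ and
$$F(S)\le\frac m{m-\rho+1}\operatorname{tr}[T^\top K^{-1}T]\le\frac m{m-\rho+1}\sum_r\|V_r\|_F^2,$$
where the second step is (3). Take $\xi=\xi^S$ and $\widetilde V_r=\sqrt{\xi_r}\,\Phi_r^\top K(S)^{-1}T$. These matrices reproduce $T$, and their total squared norm is $F(S)$. ∎

### B.3 Ridge refit

*Proof of Theorem 3.3.* Write $\bar c=c(\mathbf 1)$. We mix the cost distribution with the leverage score distribution:
$$\pi_r=\frac{c_r}{2\bar c}+\frac{\tau_r}{2s}.$$
Then $c_r/\pi_r\le2\bar c$ and $\operatorname{tr}[(K+\mu I)^{-1}A_r]\le2s$ for every $r$.

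Let $|S|=j>m$, so that $j\ge3$ and $j>8s$. Put $K^+=\frac j{j-1}K(S)$ and $P=K^++\mu I$, and define
$$F^+=\operatorname{tr}[T^\top P^{-1}T],\qquad t_r=\frac{\operatorname{tr}[P^{-1}A_r]}{j-1},\qquad g_r=\frac{\operatorname{tr}[T^\top P^{-1}A_rP^{-1}T]}{j-1},\qquad g=\sum_{r\in S}g_r.$$
Lemma A.2 bounds the total leverage of *every* such sample:
$$\sum_{r\in S}t_r=s_\mu(K^+)\le s+\frac{2sj}{j-1}\le4s. \tag{4}$$
Since $K(S)+\mu I=P-K^+/j$, part 1 of Lemma A.1 gives $F(S)\ge F^++g/j$. Since $K^+\preceq P$, we also have $g\le F^+\le F(S)$.

Delete an element $r\in S$ with probability $(1-t_r)_+/z$, where $z=\sum_{r\in S}(1-t_r)_+$. By (4), we have $j/2\le j-4s\le z\le j$. Since $K(S-r)+\mu I=P-A_r/(j-1)$,
$$\mathbb E\,F(S-r)\le F^++\frac gz\le F(S)+g\Big(\frac1z-\frac1j\Big)\le\Big(1+\frac{8s}{j^2}\Big)F(S),$$
where the first step is part 2 of Lemma A.1, and the other steps use the bounds on $F^+$, $g$ and $z$.

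For the cost, (4) gives
$$\mathbb E\,\frac{c_r}{\pi_r}\ge\frac1j\sum_{r\in S}(1-t_r)\frac{c_r}{\pi_r}\ge c(S)-\frac{8s\bar c}j,\qquad\text{so}\qquad \mathbb E\,c(S-r)\le c(S)+\frac{8s\bar c}{j(j-1)}.$$
Hence some deletion multiplies $F+c+\bar c$ by at most $1+\frac{8s}{j(j-1)}$. The product of these factors over $j>m$ is at most $e^{8s/m}$. By Section B.1, some $S$ of size $m$ satisfies
$$F(S)+c(S)\le F(\mathbf 1)+\bar c+(e^{8s/m}-1)(F(\mathbf 1)+2\bar c).$$
Finally, $e^{8s/m}-1\le14s/m$ because $8s/m\le1$. ∎

## C Upper bounds on the width

### C.1 Pruning one layer

Let neuron $r$ of hidden layer $\ell$ have incoming parameters $a_r$, including its bias. Let $z_r\in\mathbb R^n$ be its activations and $v_r$ its outgoing weights. Put $\kappa=m/(m-\rho+1)$.

**Lemma C.1 (Pruning one layer).** *Suppose that $\operatorname{rank}Z_\ell\le\rho$ and $1\le\rho\le m$. We can replace each $(a_r,v_r)$ by a pair $(\sqrt{\xi_r}\,a_r,\widetilde v_r)$, with $\widetilde v_r=0$ when $\xi_r=0$, so that:*

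1. *at most $m$ of the $\xi_r$ are nonzero;*
2. *the pre-activations of layer $\ell+1$ on the data are unchanged;*
3. *$\|\theta_\ell\|^2$ does not increase, and $\|W_{\ell+1}\|_F^2$ grows by a factor of at most $\kappa$.*

*Proof.* If $Z_\ell=0$, remove every neuron. Otherwise remove the neurons with $a_r=0$, and apply Theorem 3.2 with $\Phi_r=z_r$, $V_r=v_r^\top$ and $c_r=\|a_r\|^2$. By positive homogeneity, the parameters $\sqrt{\xi_r}\,a_r$ produce the activations $\sqrt{\xi_r}\,z_r$. ∎

### C.2 Main results

*Proof of Theorem 3.5.* Process the layers in the order $\ell=1,\dots,L-1$. At step $\ell$, the matrix $Z_\ell$ is still the original one, so Lemma C.1 applies. After applying it, multiply $\theta_\ell$ by $\kappa^{(1-\ell/L)/2}$ and divide $W_{\ell+1}$ by the same number. This does not change the pre-activations of layer $\ell+1$.

After step $\ell$, the squared norm of layer $\ell+1$ is at most $\kappa^{\ell/L}$ times its original value. For the output layer this is the claimed bound. For a hidden layer $\ell$, the final factor is at most $\kappa^{(\ell-1)/L}\kappa^{1-\ell/L}=\kappa^{1-1/L}$.

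The bounds on $\mathrm{OPT}_m$ and $R_m$ follow by taking $\rho=n$ and using $\mathcal L\ge0$. ∎

*Proof of Theorem 3.6.* The case $Z_1=0$ is trivial. Otherwise let $U=f_\theta(X)$ and $T_0=U-\nabla\mathcal L(U)/(2\nu)$. Smoothness gives a constant $\ell_0$ such that
$$\mathcal L(U')\le\ell_0+\nu\|U'-T_0\|_F^2\quad\text{for all }U',$$
with equality at $U'=U$. Taking $U'=T_0$ shows that $\ell_0\ge0$.

Keep the output bias, and put $T=T_0-\mathbf 1b_2^\top$ and $\mu=\lambda/\nu$. Use the features and costs from Lemma C.1, and define
$$H(\xi)=\ell_0+\lambda\|b_2\|^2+\lambda(F(\xi)+c(\xi)).$$
By (2), we have $J(\theta)\ge H(\mathbf 1)$. Again by (2), the incoming parameters $\sqrt{\xi_r}\,a_r$ and the ridge-optimal outgoing weights give a network with objective at most $H(\xi)$. Theorem 3.3 completes the proof. ∎

## D Lower bound at every depth

Section D.1 constructs the subspace. Section D.2 bounds sparse decompositions over the cube. Section D.3 builds the dataset and proves Theorem 3.7.

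### D.1 A rigid subspace

The next lemma is a sampled statement of Friedgut–Kalai–Naor type [FKN02]. We prove it by the small-ball method [KM15].

**Lemma D.1 (A rigid sign matrix).** *There are an absolute integer $C_0$ and an absolute constant $\eta_0>0$ with the following property. For every $q$ and $N=C_0q$, there is a matrix $G\in\{\pm1\}^{N\times q}$ such that for every $\alpha\in\mathbb R^q$, with $s=\mathbf 1^\top\alpha$:*

1. *$\|\alpha\|^2=O(\|G\alpha\|^2/N)$.*
2. *If $\frac1N\big\||G\alpha|-\mathbf 1\big\|^2+(|s|-1)^2\le\eta^2$ with $0\le\eta\le\eta_0$, then $\|\alpha-\operatorname{sign}(s)e_b\|=O(\eta)$ for some $b$.*

*Proof.* Draw the rows of $G$ independently from the distribution in Lemma A.3. Put $\phi=\langle\varepsilon,\alpha\rangle$ and $\delta^2=\mathbb E(\phi^2-1)^2$.

The events $\{|\phi|\ge t\}$ and $\{|\phi^2-1|\ge t\}$ are Boolean combinations of at most four halfspaces. As $\alpha$ and $t$ vary, they form a class of VC dimension $O(q)$. Take $C_0$ large. By Lemmas A.3 and A.4, there is a matrix $G$ such that, for every $\alpha$, each of the inequalities
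$$\phi^2\ge\tfrac14\mathbb E\phi^2,\qquad|\phi^2-1|\ge\delta/2$$
holds on at least $p_0N/2$ rows. Part 1 follows from $\mathbb E\phi^2\ge\frac34\|\alpha\|^2$.

For part 2, the inequality $|\phi^2-1|\ge\delta/2$ implies $\big||\phi|-1\big|\ge\min\{1,\delta/6\}$. Thus $\delta=O(\eta)$ if $\eta_0$ is small. Write $\varepsilon_b=\frac12+\frac{\sqrt3}2u_b$, where $u_b$ has mean zero and variance one. Using $\varepsilon_b^2=1$, expand $\phi^2-1$ in the orthonormal functions $1$, $u_b$ and $u_bu_{b'}$. This gives
$$\delta^2=\Big(\frac{s^2+3\|\alpha\|^2}4-1\Big)^2+\frac34\sum_b\alpha_b^2(s-\alpha_b)^2+\frac94\sum_{b<b'}\alpha_b^2\alpha_{b'}^2.$$

Since $|s|=1+O(\eta)$, the first term gives $\|\alpha\|^2=1+O(\eta)$. Let $b$ maximize $|\alpha_b|$. The last sum is at least $\frac12\|\alpha\|^2(\|\alpha\|^2-\alpha_b^2)$, so $\|\alpha\|^2-\alpha_b^2=O(\eta^2)$. In particular, $|\alpha_b|\ge1/2$ if $\eta_0$ is small. The middle term now gives $|s-\alpha_b|=O(\eta)$, which proves the claim. ∎

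For $\alpha=(\alpha',\alpha'')\in\mathbb R^{2q}$ with $\mathbf 1^\top\alpha'=\mathbf 1^\top\alpha''=s$, define
$$y(\alpha)=\frac1{\sqrt{3N}}(G\alpha',\,G\alpha'',\,s\mathbf 1_N)\in\mathbb R^{3N}.$$
This map is linear, and part 1 of Lemma D.1 gives $\|\alpha\|=O(\|y(\alpha)\|)$. Let $\Pi$ be the orthogonal projection onto its image. Define
$$\mathcal Q=\tfrac1{\sqrt{3N}}[-1,1]^{3N},\qquad\mathcal E=\{(e_b,e_{b'}):b,b'\in[q]\}.$$
We view $\mathcal E$ as the edge set of the complete bipartite graph on $2q$ vertices. For $\zeta\in\mathcal E$, the vector $y(\zeta)$ is a vertex of $\mathcal Q$ and has norm one.

**Lemma D.2 (Long projections are close to edges).** *Let $z\in\mathcal Q$ and $\Pi z=y(\alpha)$. For some $\zeta\in\mathcal E$ and some choice of sign, $\|\alpha\mp\zeta\|^2=O(1-\|y(\alpha)\|^2)$.*

*Proof.* Write $y=y(\alpha)$ and $u=\mathbf 1/\sqrt{3N}$. Then
$$\big\||y|-u\big\|^2\le2\|y-z\|^2+2\big\||z|-u\big\|^2\le2(\|z\|^2-\|y\|^2)+2(1-\|z\|^2),$$
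where the first step is the triangle inequality, and the second uses orthogonality and $(1-|t|)^2\le1-t^2$ for $|t|\le1$.

Put $\eta^2=6(1-\|y\|^2)$. If $\eta\le\eta_0$, part 2 of Lemma D.1 applies to both $\alpha'$ and $\alpha''$. It gives the same sign for both, because they have the same sum. If $\eta>\eta_0$, the claim follows from $\|\alpha\|=O(1)$. ∎

### D.2 Sparse decompositions

**Lemma D.3 (Few terms force a larger cost).** *Let $q\le m\le q^2/4$. Suppose that*
$$\frac1{q^2}\sum_{\zeta\in\mathcal E}y(\zeta)y(\zeta)^\top=\sum_{r=1}^ma_rz_rv_r^\top,\qquad a_r\ge0,\quad z_r\in\mathcal Q. \tag{5}$$
*Then $\sum_ra_r\|v_r\|\ge1+\Omega(q/m)$.*

*Proof.* **Step 1: each term is close to an edge.** Multiply (5) by $\Pi$ on both sides. The left side is unchanged. The right side becomes $\sum_r\omega_r\,y(\alpha_r)y(\beta_r)^\top$, where
$$\omega_r=a_r\|\Pi v_r\|,\qquad y(\alpha_r)=\Pi z_r,\qquad\|y(\beta_r)\|=1.$$
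Terms with $\omega_r=0$ are dropped. Put $\Delta=\sum_r\omega_r-1$. It suffices to show that $\Delta=\Omega(q/m)$, so we may assume that $\Delta$ is below a small absolute constant.

The left side of (5) has trace one. Therefore
$$\Delta=\sum_r\omega_r\big(1-\langle y(\alpha_r),y(\beta_r)\rangle\big)=\frac12\sum_r\omega_r\big(\|y(\alpha_r-\beta_r)\|^2+1-\|y(\alpha_r)\|^2\big)\ge0.$$
Apply Lemma D.2, negating both $\alpha_r$ and $\beta_r$ when needed. We obtain edges $\zeta_r\in\mathcal E$ with
$$\sum_r\omega_r\big(\|\alpha_r-\zeta_r\|^2+\|\beta_r-\zeta_r\|^2\big)=O(\Delta). \tag{6}$$

Since $y$ is injective,
$$\sum_r\omega_r\alpha_r\beta_r^\top=\Sigma:=\frac1{q^2}\sum_{\zeta\in\mathcal E}\zeta\zeta^\top.$$
The diagonal entries of $\Sigma$ equal $1/q$, and the entries between the two sides equal $1/q^2$.

Let $A$ be symmetric, with $\|A\|\le1$ and $\|A\zeta\|\le\gamma$ for all $\zeta\in\mathcal E$. Expand $\alpha_r^\top A\beta_r$ around $\zeta_r^\top A\zeta_r$. Cauchy–Schwarz and (6) give
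$$\Big|\operatorname{tr}[A\Sigma]-\sum_r\omega_r\zeta_r^\top A\zeta_r\Big|=O(\gamma\sqrt\Delta+\Delta). \tag{7}$$

**Step 2: much of the weight avoids high degrees.** Consider the simple graph formed by the edges $\zeta_r$. Put $D=8m/q$, and call a vertex *heavy* if its degree exceeds $D$. There are at most $2m/D=q/4$ heavy vertices.

Apply (7) to the coordinate projection onto the heavy vertices. The terms whose edge meets a heavy vertex have total weight at most $\frac14+O(\sqrt\Delta)\le\frac12$. The remaining terms therefore have total weight at least $\frac12$.

**Step 3: testing with the graph.** Let $A$ be $1/D$ times the adjacency matrix of the subgraph induced by the vertices that are not heavy. Then $\|A\|\le1$, and we may take $\gamma=2/\sqrt D$. Step 2 and the assumption $m\le q^2/4$ give
$$\sum_r\omega_r\zeta_r^\top A\zeta_r\ge\frac1D,\qquad\operatorname{tr}[A\Sigma]\le\frac{2m}{Dq^2}\le\frac1{2D}.$$
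By (7), we get $\frac1{2D}=O(\sqrt{\Delta/D}+\Delta)$. Hence $\Delta=\Omega(1/D)=\Omega(q/m)$. ∎

### D.3 Main result

*Proof of Theorem 3.7.* Let $q=\lfloor n/(12C_0)\rfloor$ and $N=C_0q$. Let $\delta>0$ be a small number, chosen at the end.

**The inputs.** Use the basis $e_0$ and $e_{i,\pm}$, $i\in[3N]$, of $\mathbb R^{6N+1}$. The inputs are the $12N$ points
$$x_{i,\pm,t}=t\,e_0+\delta^{-(L-1)}e_{i,\pm},\qquad t\in\{0,1\}.$$
Repeat points if necessary to reach $n$. Call $g(x_{i,\pm,1})-g(x_{i,\pm,0})$ the *increment* of a function $g$ on the pair $(i,\pm)$. Let $(\mathsf Dg)_i$ be the increment on $(i,+)$ minus the increment on $(i,-)$, divided by $\sqrt{3N}$. For vector-valued $g$, these are the rows of a matrix $\mathsf Dg$.

**The labels.** The labels are the outputs of the following network $f^*$, which has no biases.

- Each of its first $L-2$ weight matrices is $\operatorname{diag}(1,\delta,\dots,\delta)$. These layers map $x_{i,\pm,t}$ to $te_0+\delta^{-1}e_{i,\pm}$.
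- Its last hidden layer has one neuron for each $\zeta\in\mathcal E$. The incoming and outgoing weights of this neuron are
$$\frac1q\Big(e_0-\delta\sum_ie_{i,-\operatorname{sign}(y(\zeta)_i)}\Big)\qquad\text{and}\qquad\frac1q\,y(\zeta).$$

This neuron has increment $1/q$ on the pair $(i,\operatorname{sign}(y(\zeta)_i))$, and increment $0$ on the opposite pair. So $\mathsf Df^*$ is the left side of (5). Summing the squared weights gives
$$R_\infty\le L(1+6N\delta^2). \tag{8}$$

**An arbitrary interpolating network.** Take any width-$m$ network that fits these labels, and put $a^{(\ell)}=|W_\ell|\cdots|W_1|e_0$. We claim that all increments of coordinate $r$ of $h_\ell$ lie in one interval $I_{\ell,r}$ that contains $0$ and has length $a_r^{(\ell)}$.

For $\ell=0$, use $[0,1]$ for the coordinate $e_0$, and $\{0\}$ for the others. For $\ell\ge1$, the pre-activation increments lie in
$$I_{\ell,r}:=\sum_j(W_\ell)_{rj}\,I_{\ell-1,j}.$$
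This interval contains $0$ and has the stated length. The ReLU multiplies each increment by a number in $[0,1]$, so the increment stays in the interval. This proves the claim.

Put $a=a^{(L-1)}$. By the claim, $\mathsf Dh_{L-1,r}=a_rz_r$ for some $z_r\in\mathcal Q$. Since $\mathsf D$ removes the output bias, (5) holds with $v_r$ equal to the columns of $W_L$. For $q\le m\le q^2/4$,
$$\Big(\frac{\|\theta\|^2}L\Big)^{L/2}\ge\prod_\ell\|W_\ell\|_F\ge\|a\|\,\|W_L\|_F\ge\sum_ra_r\|v_r\|\ge1+\Omega(q/m),$$
where the first step is the AM–GM inequality, the second uses the definition of $a$, the third is Cauchy–Schwarz, and the last is Lemma D.3.

Thus $R_m\ge L(1+\Omega(q/(Lm)))$, with a constant that does not depend on $\delta$. Choose $\delta$ so that $6N\delta^2$ is a sufficiently small multiple of $1/(Lq)$, and compare with (8). This proves the inequality, since $q=\Theta(n)$. Finally, $R_\infty>0$ follows from $R_m\geq L$ and Theorem 3.5. ∎

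## E Lower bound for two layers

Section E.1 defines the dataset. Section E.2 constructs a dual certificate adapted to a given narrow network. Section E.3 proves Theorem 3.8.

### E.1 Definitions

The inputs lie on two parallel lines:
$$x_{1,t}=(t,Q^2,0),\qquad x_{2,t}=(t,0,Q^2),\qquad t=0,\dots,Q+1.$$
We use $2q$ output coordinates. Repeat a point and add zero outputs if necessary to reach $n$ and $k$.

Call $u=(i,t)$ with $t\in[Q]$ a *vertex* on side $i$, and give it the color $\chi(u)=(i-1)q+1+(t\bmod q)$. The two sides use disjoint colors, and consecutive vertices have different colors. Define the second difference
$$\mathsf D_ug=g(x_{i,t+1})-2g(x_{i,t})+g(x_{i,t-1}).$$

The labels are the outputs of a network $f^*$ with one neuron for each $(t,t')\in[Q]^2$. Its incoming and outgoing weights are
$$\frac1Q\Big(1,-\frac t{Q^2},-\frac{t'}{Q^2}\Big)\qquad\text{and}\qquad\frac{e_{\chi(1,t)}+e_{\chi(2,t')}}{\sqrt2\,Q}.$$
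Thus $R_\infty\le2(1+Q^{-2})$. This neuron has its kinks at $(1,t)$ and $(2,t')$, so
$$\mathsf D_uf^*=\frac{e_{\chi(u)}+\varphi_u}{\sqrt2\,Q}. \tag{9}$$
Here $\varphi_u$ is the vector of color frequencies on the side opposite to $u$. Its entries are at most $\lceil Q/q\rceil/Q\le2/q$.

### E.2 A dual certificate

Fix a bipartite graph between the two sides. Let $\mathcal N(u)$ be the set of colors of the neighbors of $u$. Put
$$d_u=\deg(u)+4,\qquad\psi_u=\sqrt{1+1/d_u}\;e_{\chi(u)}-\frac1{d_u}\mathbf 1_{\mathcal N(u)}.$$

**Lemma E.1 (Feasibility of the certificate).** *Let $p\ge0$ be a vector indexed by the vertices, with total mass at most one on each side. Suppose that the vertices in its support have distinct colors. Suppose also that $u_1u_2$ is an edge, where $u_i$ maximizes $p$ on side $i$. Then $\|\sum_up_u\psi_u\|^2\le2$.*

*Proof.* Write $p_i^*=p_{u_i}$. With sums taken over side $i$, put
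$$g_i=\sum_up_u\sqrt{1+1/d_u}\,e_{\chi(u)},\qquad w_i=\sum_u\frac{p_u}{d_u}\mathbf 1_{\mathcal N(u)},\qquad t_i=\sum_u\frac{p_u}{d_u}.$$
The two sides use disjoint colors, so the squared norm equals $\|g_1-w_2\|^2+\|g_2-w_1\|^2$.

Distinctness of the colors gives $\|g_1\|^2\le p_1^*+t_1$. Convexity gives $\|w_1\|^2\le t_1$. The edge $u_1u_2$ gives $\langle g_2,w_1\rangle\ge p_1^*p_2^*/d_{u_1}$. Since every $d_u\ge4$,
$$\|g_1\|^2+\|w_1\|^2-2\langle g_2,w_1\rangle\le p_1^*+2\Big(t_1-\frac{p_1^*p_2^*}{d_{u_1}}\Big)\le p_1^*+\frac{1-p_1^*p_2^*}2.$$
Add the same inequality with the sides exchanged. The total is at most $2-(1-p_1^*)(1-p_2^*)\le2$. ∎

### E.3 Main result

*Proof of Theorem 3.8.* Take an interpolating network of width $m$. Let $a_r$ be the absolute value of the first incoming weight of neuron $r$, and let $v_r$ be its outgoing weights.

On each line, this neuron has the form $t\mapsto\sigma(\pm a_rt+\text{const})$. Its second differences there are nonnegative, sum to at most $a_r$, and are supported on at most two consecutive vertices. Write them as $a_rp_u^{(r)}$, with $p^{(r)}=0$ if $a_r=0$.

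For each $r$, join a maximizer of $p^{(r)}$ on side 1 to a maximizer on side 2. This gives a graph with at most $m$ edges. Use it to define the vectors $\psi_u$. Then
$$\begin{aligned}
\tfrac12\|\theta\|^2\ \ge\ \sum_ra_r\|v_r\|
&\ \ge\ \frac1{\sqrt2}\sum_ra_r\Big\langle\sum_up_u^{(r)}\psi_u,\,v_r\Big\rangle
\ =\ \frac1{\sqrt2}\sum_u\langle\psi_u,\mathsf D_uf^*\rangle\\
&\ \ge\ \frac1{2Q}\sum_u\sqrt{1+1/d_u}-\frac2q
\ \ge\ \sqrt{1+\frac Q{m+4Q}}-\frac2q,
\end{aligned}$$
where the first step is the AM–GM inequality, the second is Lemma E.1, the third uses interpolation, and the fourth uses (9). The last step is Jensen's inequality: the function $\sqrt{1+1/x}$ is convex and decreasing, and the average of $d_u$ is at most $4+m/Q$.

The final expression lies in $[0,2]$. Dividing it by $1+Q^{-2}$ therefore lowers it by at most $2/Q^2\le1/q$. The theorem follows from $R_\infty\le2(1+Q^{-2})$. ∎

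## F Energy barriers

### F.1 Definitions

Put $\kappa=h/(h-n+1)$ and fix $M\ge m$. Let $\Theta_\ell$ be the parameter space in which the first $\ell$ hidden layers have width $m$ and the others have width $M$. On $\Theta_\ell$, define
$$J_\ell(\vartheta)=\mathcal L(f_\vartheta(X))+\frac\lambda\kappa\sum_{j\le\ell+1}\|\vartheta_j\|^2+\lambda\sum_{j>\ell+1}\|\vartheta_j\|^2.$$
Then $J_0\le J$ on $\Theta_0$, and $J\le\kappa J_{L-1}$ on $\Theta_{L-1}$.

For $\vartheta\in\Theta_{\ell-1}$, let $\mathcal F(\vartheta)$ be the set of $\widetilde\vartheta\in\Theta_\ell$ such that:

- $\widetilde\vartheta$ agrees with $\vartheta$ outside $\vartheta_\ell$ and $W_{\ell+1}$;
- the pre-activations of layer $\ell+1$ on the data are the same;
- $\|\widetilde\vartheta_\ell\|^2\le\|\vartheta_\ell\|^2$ and $\|\widetilde W_{\ell+1}\|_F^2\le\kappa\|W_{\ell+1}\|_F^2$.

On this set we have $J_\ell\le J_{\ell-1}(\vartheta)$. Call a position in layer $\ell$ *occupied* if it has a nonzero incoming or outgoing parameter. Let $\mathcal F_0(\vartheta)$ consist of the elements of $\mathcal F(\vartheta)$ with at most $h$ occupied positions. It is nonempty by Lemma C.1.

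### F.2 Connecting the prunings

**Lemma F.1 (Prunings are connected).** *Any two elements of $\mathcal F_0(\vartheta)$ are joined by a path in $\mathcal F(\vartheta)$. If $\vartheta$ occupies only the first $m$ positions of layer $\ell$, then $\vartheta$, viewed in $\Theta_\ell$, is joined to $\mathcal F_0(\vartheta)$ by a path in $\mathcal F(\vartheta)$.*

*Proof.* A neuron $(a,v)$ can be moved to an empty position through the two copies $\sqrt{1-t}\,(a,v)$ and $\sqrt t\,(a,v)$. This preserves its contribution and both squared norms.

Move one element into the first $h$ positions and the other into the last $h$ positions. Then scale the two groups by $\sqrt{1-t}$ and $\sqrt t$. The next pre-activations stay fixed, and both squared norms interpolate linearly. This proves the first claim.

For the second claim, take $\xi$ and $\widetilde v$ from Lemma C.1 with width $h$. Put $\xi_r(t)=1-t+t\xi_r$, and give neuron $r$ the parameters
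$$\sqrt{\xi_r(t)}\,a_r\qquad\text{and}\qquad\frac{(1-t)v_r+t\sqrt{\xi_r}\,\widetilde v_r}{\sqrt{\xi_r(t)}}.$$
When $\xi_r=0$, the second expression is $\sqrt{1-t}\,v_r$, so the path is continuous at $t=1$. The next pre-activations stay fixed, and the incoming squared norm is linear in $t$. By Cauchy–Schwarz, the outgoing squared norm of neuron $r$ is at most $(1-t)\|v_r\|^2+t\|\widetilde v_r\|^2$. ∎

### F.3 Main result

*Proof of Theorem 3.10.* Fix $H>B_\infty(\theta,\theta')$. For some $M$, the two networks are joined by a path in $\Theta_0$ with $J_0<H$. We show by induction that they are joined by a path in $\Theta_\ell$ with $J_\ell<H$.

Let $\vartheta(t)$ be such a path in $\Theta_{\ell-1}$. The set $\{J_\ell<H\}$ is open, so its components are open and path-connected. By Lemma F.1, the set $\mathcal F_0(\vartheta(t))$ lies in a single component $\mathcal C(t)$.

Suppose that $t_i\to t$, and choose $\widetilde\vartheta_i\in\mathcal F_0(\vartheta(t_i))$. This sequence is bounded. All conditions defining $\mathcal F_0$ are closed, so every limit point lies in $\mathcal F_0(\vartheta(t))\subset\mathcal C(t)$. Since $\mathcal C(t)$ is open, we have $\mathcal C(t_i)=\mathcal C(t)$ for large $i$.

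Thus $\mathcal C(t)$ is locally constant, and hence constant. By the second part of Lemma F.1, this component contains both endpoints. This completes the induction. At $\ell=L-1$ we obtain $B_m\le\kappa H$, and we let $H$ decrease to $B_\infty$.

Finally, let $L=2$ and let $\mathcal L$ be convex. In width $2m$, move $\theta$ to the last $m$ positions. Fade it into $\theta'$ as in Lemma F.1, while interpolating the output bias linearly. The outputs are linear in $t$ and the regularizer is convex in $t$. Hence $J\le\max\{J(\theta),J(\theta')\}$ along the path. ∎

## G Other architectures

In the following models a single unit supplies several columns of features, or has parameters that cannot be rescaled. Theorem 3.2 covers both situations.

**Corollary G.1 (Convolutional networks).** *Consider convolutional ReLU networks with at most $P$ spatial positions per layer, where the width is the number of channels. For $m\ge nP$, the norm bound and the equality of outputs in Theorem 3.5 hold with $\rho=nP$.*

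*Proof.* Let $\Phi_r$ be the matrix of patches of channel $r$ read by the next layer. It has one row for each sample and position. The next pre-activations equal $\sum_r\Phi_rV_r$ plus the bias, where $V_r$ contains the filter entries that read channel $r$. The matrix $\Phi_r$ is positively homogeneous in the incoming parameters of the channel. The proofs of Lemma C.1 and Theorem 3.5 now apply unchanged. ∎

**Corollary G.2 (Gated layers and attention).** *Suppose that a block outputs $\sum_r\Phi_rV_r$ on $n$ training tokens.. Suppose that $\Phi_r$ is linear in a parameter $U_r$ and depends arbitrarily on other parameters of unit $r$. For $m\ge n$, the block can be reduced to $m$ units with the same outputs, while its squared parameter norm grows by a factor of at most $\sqrt{m/(m-n+1)}$.*

*Proof.* Remove the units with $\Phi_r=0$. If any remain, apply Theorem 3.2 with $c_r=\|U_r\|_F^2$, and put $\kappa=m/(m-n+1)$. Replace $(U_r,V_r)$ by $(\kappa^{1/4}\sqrt{\xi_r}\,U_r,\ \kappa^{-1/4}\widetilde V_r)$. Keep the other parameters of the surviving units, and discard the rest. ∎

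Here $U_r$ may be the linear branch of a gated unit or the value matrix of an attention head. Each block keeps its outputs, so all blocks with separate parameters can be reduced together with the same factor.

## References

- [AB13] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- [AKM+17] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- [BSS12] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [DBC26] L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
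- [dDB20] J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- [DLM20] M. Dereziński, F. Liang and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
- [DW18] M. Dereziński and M. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
- [FB17] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.
- [FKN02] E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.
- [HV17] B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- [JGHG22] A. Jacot, E. Golikov, C. Hongler and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*, 2022.
- [KM15] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
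- [KMP25] S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025.
- [LSS+20] J. D. Lee, R. Shen, Z. Song, M. Wang and Z. Yu. Generalized leverage score sampling for neural networks. arXiv:2009.09829, 2020.
- [Ngu19] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.
- [NST19] A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [RSSZ07] S. Rosset, G. Swirszcz, N. Srebro and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*, 2007.
- [SAM+20] T. Suzuki, H. Abe, T. Murata et al. Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020.
- [SPLN24] J. Shenouda, R. Parhi, K. Lee and R. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. *JMLR*, 2024.
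- [ST18] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
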